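\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bn{\mathbf{n}}
\def\bh{\mathbf{h}}
\def\bg{\mathbf{g}}
\def\bP{\mathbf{P}}
\def\bH{\mathbf{H}}
\def\bV{\mathbf{V}}
\def\bcero{\mathbf{0}}
\def\eps{\varepsilon}
\def\jx{\langle\xi\rangle}

\title[Limit sets in polynomial programming]{Cycles and chaos in the dynamics of polynomial programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether {\L}ojasiewicz's convergence theorem holds for the vector field that Pedregal associates with a mathematical program. It does not. For a polynomial program in the plane with one equality constraint, every integral curve starting outside the unit disc spirals onto the unit circle. With complementarity constraints, the integral curves can reproduce any polynomial dynamics having a trapping ball, the Lorenz system included. The only source of such behaviour is a loss of rank of the equality constraints in the limit. In particular, linear programs have no limit cycles.
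\end{abstract}

\maketitle

\section{Introduction}
A classical theorem of {\L}ojasiewicz \cite{loj} says that, for a real-analytic function $f$, every bounded solution of
$$
\bx'=-\nabla f(\bx)
$$
has finite length, and therefore converges. The critical points of $f$ may be arbitrarily degenerate. Analyticity matters, since the gradient curves of a $C^\infty$ function can spiral onto a circle (\cite{ama}, \cite{palis}).

Consider now the program
\begin{equation}\label{prog}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bg(\bx)\le\bcero,\ \bh(\bx)=\bcero,
\end{equation}
where $f$, $\bg=(g_1,\dots,g_m)$ and $\bh=(h_1,\dots,h_n)$ are real-analytic on $\R^N$, and the $g_i$ are distinct. Gradients of scalar functions are columns, and $\nabla\bh$ is the $n\times N$ Jacobian matrix. On the open set $\Omega$ where $\nabla\bh$ has rank $n$, put
$$
\bH=\nabla\bh^T(\nabla\bh\nabla\bh^T)^{-1}\nabla\bh,\qquad \bP=\mathbf 1-\bH,\qquad \bn=\nabla\bh^T\bh .
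$$
Let $G=\max_i g_i$ and $G^+=\max\{G,0\}$, with $G=-\infty$ if $m=0$. Pedregal \cite{pedregal} associates with \eqref{prog} the field
\begin{equation}\label{field}
\Psi=\begin{cases}-\bn-\bP\sum_{i:\,g_i=G}\nabla g_i,& G>0,\\ -\bn-\bP\nabla f,& G\le0.\end{cases}
\end{equation}
Its Filippov solutions satisfy, for almost every time,
\begin{equation}\label{incl}
\bx'=-\bn-\bP\bw,\qquad \bw=\alpha_0\nabla f+\sum_{i=1}^m\alpha_i\nabla g_i,
\end{equation}
for some \emph{admissible} weights $\alpha$. This means that the weights are non-negative with sum $1$, that $\alpha_0=0$ if $G>0$, and that $\alpha_i=0$ unless $g_i=G^+$. By an \emph{integral curve} we mean any locally absolutely continuous solution $\bx:[0,\infty)\to\Omega$ of \eqref{incl}.

The subject of \cite{pedregal} is the stability of the equilibria of $\Psi$, when constraint qualifications hold and Karush--Kuhn--Tucker (KKT) points are isolated. That paper ends by raising the possibility of limit cycles for linear programs. Since {\L}ojasiewicz's theorem needs no non-degeneracy at all, one is led to a broader question:
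\begin{quotation}
If the data of a mathematical program are polynomials, must every bounded integral curve of $\Psi$ converge? If not, what can its limit set be?
\end{quotation}
At first sight, $\Psi$ behaves very much like a gradient.

\begin{lemma}\label{energy}
Along an integral curve, for almost every $t$,
\begin{equation}\label{chain}
\left(\tfrac12|\bh|^2\right)'=-|\bn|^2,\qquad \alpha_0f'+(1-\alpha_0)(G^+)'=-|\bP\bw|^2-\bw\cdot\bn,
\end{equation}
and $(G^+)'=0$ if $G\le0$. Every periodic integral curve is constant.
\end{lemma}
\begin{proof}
The first identity holds because $\nabla\bh\,\bP=\bcero$. Take a time at which $\bx$ and $G^+(\bx)$ are differentiable. If $i\ge1$ and $\alpha_i>0$, the non-negative function $G^+-g_i$ vanishes at that time, so $g_i'=(G^+)'$. Likewise $(G^+)'=0$ if $G^+=0$. Both sides of the second identity are therefore equal to $\bw\cdot\bx'$.

On a periodic curve, the first identity gives $\bn=\bcero$. Then $G^+$ is non-increasing, hence constant, and $\alpha_0f'=-|\bx'|^2$. So $f'<0$ wherever $\bx'\neq\bcero$, and periodicity forces $\bx'=\bcero$ almost everywhere.
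\end{proof}

Nevertheless, the answer is negative, already in the plane and with a single constraint.

\begin{theorem}\label{plane}
There are polynomials $f,h:\R^2\to\R$ such that $h=0$ on the unit circle, $h>0$ and $\nabla h\ne\bcero$ for $|\bx|>1$, and the following holds. Every solution of
$$
\bx'=\Psi(\bx)=-h\nabla h-\bP\nabla f,\qquad |\bx(0)|>1,
$$
exists for all $t\ge0$, and satisfies $|\bx(t)|\to1$ and $\arg\bx(t)\to+\infty$. Its limit set is the whole unit circle.
\end{theorem}

The circle is not a periodic orbit: $\Psi$ tends to zero there, and the turns take longer and longer. The function $h$ has a repeated factor. Our second result shows that, with more variables, ordinary complementarity constraints produce much richer behaviour.

\begin{theorem}\label{universal}
Let $\bV$ be a polynomial vector field on $\R^d$ that points strictly inward on the boundary of a closed ball $K$. There are $\eps>0$ and a polynomial $f(\bz,\bu,\bv)$, with $\bz\in\R^d$ and $\bu,\bv\in\R^{d+1}$, such that the field $\Psi$ of the program
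\begin{equation}\label{mpcc}
\hbox{Minimize } f\quad\hbox{subject to}\quad \bz\in K,\quad 0\le u_i,v_i\le1,\quad u_iv_i=0\quad(i=0,\dots,d)
\end{equation}
has these properties.
\begin{enumerate}
\item For each initial point in a non-empty open set, there is a solution $\gamma$ of $\gamma'=\bV(\gamma)$, defined and lying in $K$ for large times, such that
\begin{equation}\label{shadow}
\bz(t)=\gamma(\eps\log t)+O(t^{-1/3}),\qquad |\bu(t)|+|\bv(t)|=O(t^{-1/2}).
\end{equation}
\item Every solution $\gamma:[0,\infty)\to K$ of $\gamma'=\bV(\gamma)$ satisfies \eqref{shadow} for some integral curve of $\Psi$.
\end{enumerate}
\end{theorem}

Thus every $\omega$-limit set of $\bV$ in $K$ is the limit set of an integral curve of $\Psi$. The Lorenz system has a trapping ball, so its dynamics occurs in a polynomial program with eleven variables.

In both theorems the curves stay in $\Omega$, but $\nabla\bh$ loses rank on their limit sets. As a complement, we show that this is unavoidable, and that the phenomenon depends on the particular normal term in \eqref{field}. Let $\Psi_*$ be the field obtained on replacing $\bn$ by the Newton-type term $\nabla\bh^T(\nabla\bh\nabla\bh^T)^{-1}\bh$ used in \cite{tanabe}, \cite{yamashita}.

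\begin{theorem}\label{positive}
For real-analytic data, the following curves have finite length, and so converge:
\begin{itemize}
\item[(a)] every integral curve of $\Psi$ contained in a compact subset of $\Omega$;
\item[(b)] every bounded integral curve of $\Psi_*$.
\end{itemize}
No qualification is required of $\bg$, and KKT points need not be isolated.
\end{theorem}

Sections 2 and 3 contain the two constructions. In Section 4 we prove Theorem \ref{positive}, and in Section 5 we apply it to linear programs.

For equality constraints, $\Psi$ has reappeared as the basic ``landing'' or ``orthogonal directions'' field; see \cite{gao}, \cite{schechtman}, and the historical account in \cite{goyens}. Theorem 2 of \cite{schechtman} shows that limit points are critical when $\nabla\bh$ has full rank on a compact set $\{|\bh|\le r\}$ containing the initial point. It treats the two normal terms alike, and in \cite{goyens} they are shown to agree after a change of metric. The theorems above separate them. Allibhoy and Cort\'es \cite{allibhoy} use the Kurdyka--{\L}ojasiewicz inequality, under constraint qualifications, for a Lipschitz field with a Newton-type normal term. Our proof of Theorem \ref{positive} follows the tradition of \cite{loj}, \cite{kurdyka}, \cite{bdl}. The treatment of decaying errors goes back to \cite{huang}, and the bound on the normal speed in case (b) is akin to \cite{sweeping}.

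On the negative side, we know of no earlier bounded non-convergent curve of $\Psi$ with analytic data. The nearest phenomena we are aware of concern other systems: gradient curves that spiral around a point for degenerate metrics \cite{grandjean}, and the realization of complicated dynamics by learning in games \cite{andrade}.

We leave three questions open:
\begin{enumerate}
\item whether one complementarity constraint $uv=0$ is enough to destroy convergence;
\item what the smallest degree of $h$ in Theorem \ref{plane} is;
\item whether Theorems \ref{plane} and \ref{universal} persist for Euler's method with a fixed step.
\end{enumerate}

\section{The case of a single equality constraint}
The term $-\bP\nabla f$ cannot carry a point around a closed level curve of $h$, because $f$ must increase somewhere along it. We shall confine the increase to thin spikes of the level curve. These retract as $h$ decreases, and there $-h\nabla h$ is strong enough to take the point across. For this to work the spike must be asymmetric, and the next lemma provides its profile. We write $\jx=\sqrt{1+\xi^2}$.

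\begin{lemma}\label{profile}
There are a non-constant polynomial $q>0$ on $\R$, a rational function $R$ vanishing at infinity, and $c_0>0$, such that $q^2R$ is a polynomial and, with $\ell=q'/q$,
\begin{equation}\label{key}
R'(\xi)+\ell(\xi)^3\le-c_0\jx^{-2}\qquad\hbox{for all }\xi\in\R.
\end{equation}
\end{lemma}
\begin{proof}
Let $q_0=(\xi^2+1)(\xi^2-4\xi+8)$ and $\ell_0=q_0'/q_0$. From the identity
$$
\ell_0^3=\frac{q_0'''}{q_0}-\left(\frac{q_0''}{q_0}+\frac{\ell_0^2}2\right)'
$$
we get
$$
\int_\R\ell_0^3\,d\xi=24\int_\R\frac{\xi-1}{q_0}\,d\xi
=\frac{24}{65}\int_\R\left(\frac{3\xi-11}{\xi^2+1}-\frac{3\xi-23}{\xi^2-4\xi+8}\right)d\xi=-\frac{12\pi}{13}.
$$
Under the substitution $\xi=\tan\sigma$, the function $(1+\xi^2)\ell_0^3$ becomes a continuous $\pi$-periodic function $\kappa(\sigma)$ with mean $-12/13$. Approximate $-\kappa-12/13$ uniformly by a $\pi$-periodic trigonometric polynomial with zero mean, and integrate. This gives a $\pi$-periodic trigonometric polynomial $T$ with
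$$
T'+\kappa\le-1/2,\qquad T(\pi/2)=0.
$$
The function $R_0(\xi)=T(\arctan\xi)$ vanishes at infinity, and $(1+\xi^2)^jR_0$ is a polynomial for some $j\ge1$. Take $q=q_0^j$, $R=j^3R_0$ and $c_0=j^3/2$.
\end{proof}

Let $k$ be the degree of $q$, a multiple of $4$. With polar coordinates $(r,\theta)$, put
$$
y=\frac{r^2-1}2,\qquad w=\frac{x_2}{x_1}=\tan\theta,\qquad \xi=\frac w{y^5}.
$$
For an integer $L\ge\max\{10k,\ 1+5\sup|\xi\ell(\xi)|\}$, to be enlarged below, define
\begin{equation}\label{example}
h=x_1^k\,y^L\,q(\xi),\qquad f=h^2F,\qquad F=\frac{R(\xi)}{L^2y^8}.
\end{equation}
Let $\hat q$ and $\hat p$ be the binary forms of degrees $k$ and $2k$ that homogenize $q$ and $q^2R$. Then
$$
h=y^{L-5k}\,\hat q(x_2,x_1y^5),\qquad f=L^{-2}y^{2L-10k-8}\,\hat p(x_2,x_1y^5),
$$
so both functions are polynomials in $\bx$. The form $\hat q$ is positive definite. Hence $h$ vanishes exactly on the unit circle and at the origin, is positive for $y>0$, and tends to infinity with $|\bx|$.

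We work in the region $y>0$, with coordinates $(y,\theta)$. For two functions $a,b$,
$$
\nabla a\cdot\nabla b=r^2a_yb_y+r^{-2}a_\theta b_\theta,\qquad
\{a,b\}:=\det(\nabla a,\nabla b)=a_yb_\theta-a_\theta b_y .
$$
Put $\varphi=\log h$. Where $x_1\ne0$ we have $\xi_y=-5\xi/y$ and $\xi_\theta=(1+w^2)/y^5$, so that
\begin{equation}\label{partials}
\varphi_y=\frac Uy,\quad \varphi_\theta=\frac E{y^5},\qquad\hbox{where}\quad
U=L-5\xi\ell+\frac{ky}{r^2},\quad E=\ell+y^{10}\xi(\xi\ell-k).
\end{equation}
The function $\xi(\xi\ell-k)$ is bounded, because $\ell=k/\xi+O(\xi^{-2})$ at infinity. Also $y\varphi_y=U\ge1$, and this extends to $x_1=0$ by continuity. Thus $\nabla h\neq\bcero$ for $y>0$. Since $h'=-h|\nabla h|^2$ along solutions, we can use $\tau=-\log h$ as a new time.

\begin{proposition}\label{rotation}
If $L$ is large enough, there are $c,y_0>0$ such that
$$
\frac{d\xi}{d\tau}\ge c\left(\jx^{6/5}+y^4\xi^2\right)\qquad\hbox{whenever } 0<y\le y_0,\ x_1\ne0.
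$$
\end{proposition}
\begin{proof}
Assume $y\le1$ throughout. There are three steps.

1. \emph{The equation for $\xi$.} Since $\Psi=-h^2(\nabla\varphi+\bP\nabla F)$ and $\tau'=h^2|\nabla\varphi|^2$,
$$
\frac{d\xi}{d\tau}=-\frac{\{\varphi,F\}\{\varphi,\xi\}}{|\nabla\varphi|^4}-\frac{\nabla\varphi\cdot\nabla\xi}{|\nabla\varphi|^2}.
$$
Set
$$
\Lambda=1+\frac kL\left(\frac y{r^2}-5\sin^2\theta\right)\in\left[\tfrac12,2\right],\qquad
W=y^{10}|\nabla\varphi|^2=\frac{E^2}{r^2}+r^2y^8U^2 .
$$
From \eqref{partials} and $\xi E=(1+w^2)\xi\ell-kw^2$ we obtain
$$
\{\varphi,\xi\}=\frac{L(1+w^2)\Lambda}{y^6},\qquad
\{\varphi,F\}=\frac{L(1+w^2)\Lambda R'+8RE}{L^2y^{14}}.
$$
Therefore
\begin{equation}\label{xieq}
\frac{d\xi}{d\tau}=\frac{(1+w^2)^2\Lambda^2S}{W^2}-\frac{(1+w^2)E}{r^2W}+\frac{5r^2y^8U\xi}{W},
\qquad S=-R'-\frac{8RE}{L\Lambda(1+w^2)} .
\end{equation}
With constants independent of $L$, we have $|R|\le C\jx^{-1}$ and $|E|\le C(\jx^{-1}+y^{10})$. Moreover $y^{10}\jx\le1+w^2$. Hence $|S+R'|\le CL^{-1}\jx^{-2}$. By \eqref{key}, we can fix $L$ so large that
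\begin{equation}\label{Sbound}
S\ge\ell^3+\tfrac12c_0\jx^{-2}.
\end{equation}
From now on constants may depend on $L$.

2. \emph{Large values of $|\xi|$.} Put
$$
\eta=\xi^2y^8,\qquad Z=\frac{1+w^2}{1+\eta}.
$$
As $w^2=y^2\eta$, we have $y^2\le Z\le1$. As $\eta=|\xi|^{2/5}|w|^{8/5}$, we also have $Z\ge\frac12|\xi|^{-2/5}$ for $|\xi|\ge1$. Thus
\begin{equation}\label{Zbound}
Z^2\xi^2\ge\max\left\{\tfrac14|\xi|^{6/5},\ y^4\xi^2\right\}.
\end{equation}
For large $|\xi|$, \eqref{Sbound} gives $S\ge c\xi^{-2}$. In addition $|\ell|$ is comparable to $1/|\xi|$, $|E-\ell|\le Cy^{10}$ and $1\le U\le C$. So $W$ is comparable to $\xi^{-2}+y^8=(1+\eta)/\xi^2$.

The first term in \eqref{xieq} is therefore at least $cZ^2\xi^2$. The modulus of the second is at most
$$
CZ\xi^2\left(|\xi|^{-1}+y^{10}\right)\le C|\xi|+Cy^8Z^2\xi^2,
$$
and that of the third is at most $C|\xi|$. By \eqref{Zbound}, there are $\xi_0\ge1$ and $y_0>0$ such that the first term absorbs the other two for $|\xi|\ge\xi_0$ and $y\le y_0$. There $d\xi/d\tau\ge cZ^2\xi^2$, with a smaller $c$, and \eqref{Zbound} gives the claim.

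3. \emph{The range $|\xi|\le\xi_0$.} As $y\to0$ we have, uniformly in this range,
$$
w\to0,\quad r\to1,\quad \Lambda\to1,\quad E\to\ell,\quad W\to\ell^2,
$$
while $S$ and $U$ stay bounded. Multiplying \eqref{xieq} by $W^2$ and using \eqref{Sbound},
$$
W^2\frac{d\xi}{d\tau}=S-\ell^3+o(1)\ge\frac{c_0}{2(1+\xi_0^2)}+o(1).
$$
Since $0<W\le C$, the derivative $d\xi/d\tau$ has a positive lower bound once $y_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plane}]
Take $f$ and $h$ as in \eqref{example}. Along a solution $h$ decreases, so the solution is bounded. Then $h'=-h|\nabla h|^2\ge-Ch$, so it cannot approach the circle in finite time, and it exists for all $t\ge0$. Because $\nabla h\ne\bcero$ for $y>0$, we must have $h\to0$. Hence $y\to0$ and $\tau\to\infty$.

Once $y\le y_0$, Proposition \ref{rotation} shows that a $\tau$-interval on which $x_1\ne0$ has length at most
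$$
c^{-1}\int_\R\jx^{-6/5}\,d\xi<\infty .
$$
So the solution meets the axis $x_1=0$ at arbitrarily large times. The function $1/\xi=y^5\cot\theta$ is smooth near that axis. The proposition gives $d(1/\xi)/d\tau\le-cy^4$ off the axis, and by continuity of the field also on it. On the axis this derivative equals $-y^5\,d\theta/d\tau$. All late crossings are therefore transversal and counterclockwise. As there are infinitely many of them, $\theta\to+\infty$.
\end{proof}

In this example $f$ vanishes on the feasible set. With one inequality constraint, the same curves occur in a program that has a unique solution.

\begin{corollary}
There is a polynomial program in $\R^2$, with one equality, one inequality and a unique optimal solution, such that the values of the objective fail to converge along the integral curves issuing from a non-empty open set.
\end{corollary}
\begin{proof}
With $f,h$ as above, minimize $x_1$ subject to $h=0$ and $g:=h+f\le0$. The only solution is $(-1,0)$. Since $f/h=O(y^{L-5k-8})$, we have $g>0$ on the forward invariant set $\{y>0,\ h<\delta\}$ for small $\delta$. There the field is $-h\nabla h-\bP\nabla g=-h\nabla h-\bP\nabla f$, so $x_1(t)$ accumulates at every point of $[-1,1]$.
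\end{proof}

\section{The case of complementarity constraints}
Here the mechanism is different. Each residual $u_iv_i$ decays like $1/t$, with a coefficient governed by the ratio $u_i/v_i$. A cubic term in the objective ties this ratio to $\bz$, and the residuals in turn act as forces on $\bz$. Their total effect is not integrable in time, and we can choose its direction freely.

Write $\bV=(V_1,\dots,V_d)$ and $V_0=0$. For small $\eps>0$ and $i=0,\dots,d$, put
$$
p_i(\bz)=\frac13+\eps V_i(\bz),\qquad B_i(\bz)=\frac1{p_i}+\eps\bV\cdot\nabla\frac1{p_i}-2 .
$$
On $K$ we have $p_i=1/3+O(\eps)$, $\nabla(1/p_i)=O(\eps)$ and $B_i=1+O(\eps)$. The products $p_i^2B_i$ are polynomials. With $s_i=u_iv_i$ and $\delta_i=u_i-v_i$, our objective is the polynomial
\begin{equation}\label{objective}
f=\sum_{i=1}^d z_i(s_0-s_i)+\sum_{i=0}^d p_i^2\left(\frac{\delta_i^3}3-B_is_i\delta_i\right).
\end{equation}

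\begin{proof}[Proof of Theorem \ref{universal}]
1. \emph{The equations.} We work where all the inequalities in \eqref{mpcc} are strict, so that $\Psi=-\bn-\bP\nabla f$. The matrix $\bP$ leaves the $\bz$-components unchanged. In the $(u_i,v_i)$-plane it projects onto the line spanned by $(u_i,-v_i)$, and the component of $\bn$ is $s_i(v_i,u_i)$. Hence
$$
s_i'=-s_i(\delta_i^2+2s_i),\qquad
\delta_i'=s_i\delta_i-\frac{\delta_i^2+4s_i}{\delta_i^2+2s_i}\,p_i^2(\delta_i^2-B_is_i),\qquad \bz'=-\nabla_\bz f .
$$
In terms of $\eta_i=\delta_i/\sqrt{s_i}$, the first two equations read
\begin{equation}\label{seta}
\left(\frac1{s_i}\right)'=\eta_i^2+2,\qquad
\eta_i'=\frac{s_i\eta_i}2(\eta_i^2+4)-\sqrt{s_i}\;p_i^2\,\frac{\eta_i^2+4}{\eta_i^2+2}\,(\eta_i^2-B_i).
\end{equation}

2. \emph{A trapping region.} We start the curves at a large time $t_0$. This is harmless, since a shift of time changes $\gamma(\eps\log t)$ by $O(1/t)$. Put
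$$
e_i=\eta_i^2-B_i(\bz),\qquad \rho_i=\frac1{s_i}-\frac t{p_i(\bz)},
$$
and consider the conditions
\begin{equation}\label{trap}
\bz\in\operatorname{int}K,\qquad \eta_i>0,\qquad |e_i|<t^{-2/5},\qquad |\rho_i|<t^{2/3}\qquad(i=0,\dots,d).
\end{equation}
At $t=t_0$ they define a non-empty open set of points with $u_i,v_i>0$. We claim that they persist, if $\eps$ is small and then $t_0$ is large.

Suppose they hold up to time $t$. The constants in the following estimates do not depend on $\eps$ or $t_0$. We have $\frac12\le\eta_i\le2$ and $ts_i=p_i+O(t^{-1/3})$. So $u_i$ and $v_i$ are comparable to $t^{-1/2}$, and their bounds in \eqref{mpcc} are strict. By \eqref{objective}, $z_i'=s_i-s_0+O(t^{-3/2})$, that is,
\begin{equation}\label{zeq}
t\bz'=\eps\bV(\bz)+O(t^{-1/3}).
\end{equation}
From \eqref{seta} and the definition of $B_i$,
\begin{align*}
e_i'&=-\lambda_i(t)\,t^{-1/2}e_i+O(t^{-1}),\qquad\hbox{with }\lambda_i(t)\ge c>0,\\
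\rho_i'&=e_i+\nabla(1/p_i)\cdot(\eps\bV-t\bz')=e_i+O(\eps t^{-1/3}).
\end{align*}
We now exclude each way in which \eqref{trap} could first fail. If $|e_i|=t^{-2/5}$, then
$$
|e_i|'\le-ct^{-9/10}+Ct^{-1}<(t^{-2/5})'.
$$
If $|\rho_i|=t^{2/3}$, then
$$
|\rho_i|'\le t^{-2/5}+C\eps t^{-1/3}<(t^{2/3})'.
$$
If $\bz\in\partial K$, then $\bz'$ points strictly inward by \eqref{zeq}. Finally $\eta_i\ge\frac12$ cannot vanish. So the curve exists and satisfies \eqref{trap} and \eqref{zeq} for all $t\ge t_0$.

3. \emph{The limiting orbit.} Modify $\bV$ outside $K$ so that it is smooth with a global Lipschitz constant $M$, and let $\Phi$ be its flow. We require $3\eps M<1$. By \eqref{zeq}, the curve $\zeta(\tau)=\bz(e^{\tau/\eps})$ satisfies $|\zeta'-\bV(\zeta)|\le C\eps^{-1}e^{-\tau/(3\eps)}$. For $\sigma\ge\tau$ it follows that
$$
\left|\frac d{d\sigma}\Phi_{\tau-\sigma}(\zeta(\sigma))\right|
=\left|D\Phi_{\tau-\sigma}\,\bigl(\zeta'-\bV(\zeta)\bigr)\right|\le C\eps^{-1}e^{M(\sigma-\tau)}e^{-\sigma/(3\eps)} .
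$$
Hence $\gamma(\tau)=\lim_{\sigma\to\infty}\Phi_{\tau-\sigma}(\zeta(\sigma))$ exists, is an orbit of $\Phi$, and satisfies
\begin{equation}\label{close}
|\gamma(\eps\log t)-\bz(t)|\le C_\eps t^{-1/3}\qquad(t\ge t_0),
\end{equation}
with $C_\eps$ independent of $t_0$ and of the initial point. The distance from $\gamma$ to $K$ tends to zero, and the field points strictly inward near $\partial K$. So $\gamma$ eventually stays in $K$. This proves (1).

4. \emph{Every orbit occurs.} Let $\gamma:[0,\infty)\to K$ be a solution. For $\tau\ge1$ its distance to $\partial K$ exceeds some $a>0$. Enlarge $t_0$ so that $\tau_0=\eps\log t_0\ge1$ and $C_\eps t_0^{-1/3}\le a$. Let $D$ be the closed ball with centre $\gamma(\tau_0)$ and radius $a$.

For $\bz_0\in D$, start at time $t_0$ with $\bz=\bz_0$, $\eta_i>0$ and $e_i=\rho_i=0$. Let $\Gamma(\bz_0)$ be the value at $\tau_0$ of the orbit given by Step 3. The limit in that step is uniform in $\bz_0$, so $\Gamma$ is continuous. By \eqref{close}, the map
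$$
\bz_0\mapsto\gamma(\tau_0)+\bz_0-\Gamma(\bz_0)
$$
sends $D$ into itself. Brouwer's theorem gives a fixed point, at which $\Gamma(\bz_0)=\gamma(\tau_0)$. This proves (2).
\end{proof}

Note that none of the limit points $(\bz,\bcero,\bcero)$ is a local minimum of \eqref{mpcc}. Increasing $v_0$ alone preserves feasibility and lowers $f$.

\section{Convergence in the general situation}
We call a set or a function \emph{definable} if it is globally subanalytic. This covers everything obtained from the restrictions of our data to a ball by algebraic operations, inequalities and quantifiers. We use two standard facts (see \cite{vddm}).
\begin{itemize}
\item A definable family of non-empty sets has a definable selection.
\item A definable function $\phi$ on $(0,\eps_0)$ is $C^1$ near $0$. Either it vanishes identically near $0$, or $\phi\sim c\eps^\nu$ and $\eps\phi_\eps/\phi\to\nu$ as $\eps\to0$, for some $c\ne0$ and rational $\nu$.
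\end{itemize}
Here and below the subscript $\eps$ denotes a derivative. An \emph{arc} is a definable map on some interval $(0,\eps_0)$, considered as $\eps\to0$. A bounded arc satisfies $\eps\bx_\eps\to\bcero$.

\begin{lemma}\label{arc}
Let $F,\psi\ge0$ be definable functions on a definable set. Suppose that $\psi/F\to\infty$ along every arc on which $F>0$ and $F\to0$. Then there is $\mu\in(0,1)$ such that $\psi\ge F^\mu$ wherever $F$ is small enough.
\end{lemma}
\begin{proof}
If $F$ takes no small positive values there is nothing to prove. Otherwise $\phi(\eps)=\inf\{\psi:F=\eps\}$ is defined for all small $\eps>0$. Select an arc with $F=\eps$ and $\psi\le\phi(\eps)+\eps$. The hypothesis gives $\phi(\eps)/\eps\to\infty$, so $\phi\sim c\eps^\nu$ with $\nu<1$. Take any $\mu\in(0,1)$ larger than $\nu$.
\end{proof}

\begin{lemma}\label{length}
Let $0<\mu<1$. On $[t_1,t_2]$, let $F$ be absolutely continuous and $a,b\ge0$ integrable, with
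$$
F'\le-\tfrac12a\max\{a,|F|^\mu\}+b .
$$
Put $\beta(t)=\int_t^{t_2}b$. Then, with $C$ depending only on $\mu$,
$$
\int_{t_1}^{t_2}a\le C\bigl(|F(t_1)|+\beta(t_1)\bigr)^{1-\mu}+C|F(t_2)|^{1-\mu}+\int_{\{a>0\}}\beta^\mu .
$$
\end{lemma}
\begin{proof}
The times with $a\le\beta^\mu$ are accounted for by the last integral. The function $E=F+\beta$ is non-increasing. Where $a>\beta^\mu$ we have $E'<0$, so $E\ne0$ at almost all such times, and also $\max\{a,|F|^\mu\}\ge(|E|/2)^\mu$. Thus $a\le-4E'|E|^{-\mu}$ there. Integrate, using that $E$ is monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
In case (a), let $X\subset\Omega$ be a finite union of closed balls containing the curve. In case (b), let $\bn$ stand for the Newton-type term; the second identity in \eqref{chain} remains valid. In that case $\bh(\bx(t))=e^{-t}\bh_0$, with $\bh_0=\bh(\bx(0))$, so for large $r_0$ the curve lies in
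$$
X=\{\bx\in\Omega:\ |\bx|\le r_0,\ \bh(\bx)=s\bh_0\hbox{ for some }s\in(0,1]\}.
$$
In both cases $X$ is bounded and definable. Let $C_0>0$ bound $|\nabla f|$ and all $|\nabla g_i|$ on $X$.

1. \emph{The normal term.} We claim that, for some $\lambda>0$,
\begin{equation}\label{normal}
|\bn(\bx(t))|\le Ce^{-2\lambda t},\qquad\hbox{and}\qquad \eps|\bH\bx_\eps|=O(|\bn|)\ \hbox{ along every arc in }X.
\end{equation}
In case (a), $|\bn|$ is comparable to $|\bh|$ on $X$. The first estimate then follows from \eqref{chain}, and the second from $\eps|\bH\bx_\eps|\le C\eps|\bh_\eps|=O(|\bh|)$.

In case (b) with $\bh_0=\bcero$, both $\bn$ and $\bH\bx_\eps$ vanish. If $\bh_0\ne\bcero$, differentiating $\bh=s\bh_0$ along an arc gives
$$
\eps\bH\bx_\eps=\frac{\eps s_\eps}s\,\bn,
$$
which proves the second estimate. If $s\to0$ on the arc, then $\eps s_\eps/s$ has a positive limit, and so $\bn\to\bcero$. By definable selection, the supremum of $\min\{1,|\bn|\}$ over $\{\bx\in X:\bh=s\bh_0\}$ tends to zero with $s$. Being definable, it is $O(s^{2\lambda})$ for some $\lambda>0$. This gives the first estimate.

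2. \emph{Two gradient inequalities.} Call a point of $X$, together with admissible weights, \emph{fast} if $|\bP\bw|^2>2C_0|\bn|$. Given $c\in\R$, we claim that there is $\mu\in(0,1)$ such that, at fast pairs,
\begin{equation}\label{gradineq}
\begin{aligned}
|\bP\bw|&\ge|G-c|^\mu&&\hbox{if $G>0$ and $|G-c|$ is small},\\
|\bP\bw|/\alpha_0&\ge|f-c|^\mu&&\hbox{if $\alpha_0>0$ and $|f-c|$ is small}.
\end{aligned}
\end{equation}
We check the hypothesis of Lemma \ref{arc}. Take an arc of fast pairs of the relevant type on which $G\to c$, respectively $f\to c$. There is nothing to check unless $\bP\bw\to\bcero$. In that event, by \eqref{normal} and fastness,
$$
\eps\,\bw\cdot\bx_\eps=\bP\bw\cdot\eps\bx_\eps+\bw\cdot\eps\bH\bx_\eps=o(|\bP\bw|)+O(|\bn|)=o(|\bP\bw|).
$$
The set of non-zero weights is constant for small $\eps$, and $g_i=G^+$ for each $i\ge1$ in that set. So $\bw\cdot\bx_\eps$ equals $G_\eps$ in the first case, and $\alpha_0f_\eps$ in the second. As $|G-c|=O(\eps|G_\eps|)$, respectively $|f-c|=O(\eps|f_\eps|)$, the hypothesis holds.

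3. \emph{The length in $\{G>0\}$.} By \eqref{chain}, at almost every fast time,
\begin{equation}\label{descent}
(G^+)'\le-\tfrac12|\bP\bw|^2\quad\hbox{if }G>0,\qquad \alpha_0f'\le-\tfrac12|\bP\bw|^2\quad\hbox{if }G\le0 .
\end{equation}
The latter forces $\alpha_0>0$. Let $a_1=|\bP\bw|$ at the fast times with $G>0$, and $a_1=0$ otherwise. Define $a_2$ in the same way for $G\le0$. These functions are measurable, since $\bP\bw=-\bx'-\bn$. By \eqref{normal},
$$
|\bx'|\le a_1+a_2+Ce^{-\lambda t},\qquad (G^+)'\le-\tfrac12a_1^2+Ce^{-\lambda t}.
$$
Thus $G^+$ has a limit $G_\infty$. By \eqref{gradineq}, Lemma \ref{length} applies for large times to $F=G^+-G_\infty$, $a=a_1$ and $b=Ce^{-\lambda t}$. Letting $t_2\to\infty$, we find $\lambda_1>0$ such that
\begin{equation}\label{tail}
\int_t^\infty a_1\le C\,|G^+(\bx(t))-G_\infty|^{1-\mu}+Ce^{-\lambda_1t}.
\end{equation}
If $G_\infty>0$, then $a_2$ eventually vanishes and the proof is complete.

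4. \emph{The length in $\{G\le0\}$.} Suppose $G_\infty=0$. The function $b=C(a_1+e^{-\lambda t})$ is integrable and $f'\le b$, so the bounded function $f(\bx(t))$ has a limit $f_\infty$. By \eqref{gradineq} and \eqref{descent}, for large $t$ and a possibly different $\mu$,
$$
f'\le-\tfrac12a_2\max\{a_2,|f-f_\infty|^\mu\}+b .
$$
Whenever $a_2(t)>0$ we have $G^+(\bx(t))=0$, and \eqref{tail} shows that $\int_t^\infty b$ is exponentially small in $t$. These are the only times that enter the last integral in Lemma \ref{length}. That lemma therefore gives $\int^\infty a_2<\infty$.
\end{proof}

Without inequality constraints, a single regular accumulation point is enough.

\begin{proposition}\label{dichotomy}
Let $m=0$. The limit set of a bounded integral curve of $\Psi$ is either a single point or disjoint from $\Omega$.
\end{proposition}
\begin{proof}
The analytic function $E=\frac12|\bh|^2$ has gradient $\bn$, and $E'=-|\bn|^2$ along the curve. Let $E_\infty$ be its limit. {\L}ojasiewicz's inequality \cite{loj} gives $|\bn|\ge c|E-E_\infty|^\mu$ for large $t$, with $0<\mu<1$, and hence $\int^\infty|\bn|<\infty$. As $f'\le C|\bn|$, the values of $f$ converge to some $f_\infty$.

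Let $\overline\bx\in\Omega$ be an accumulation point, and $X\subset\Omega$ a closed ball centred there. If the curve eventually stays in $X$, Theorem \ref{positive} applies. Otherwise there are intervals $[t_1,t_2]$ with $t_1\to\infty$ on which it stays in $X$, with $\bx(t_1)\to\overline\bx$ and $\bx(t_2)\in\partial X$. The speed is bounded, so their durations are bounded below. Since $|\bh|$ is monotone, and comparable to $|\bn|$ on $X$, it follows that $\bh\to\bcero$. On each interval,
$$
|\bn(\bx(t))|\le C|\bh(\bx(t_1))|\,e^{-2\lambda(t-t_1)} .
$$
Step 2 above holds on $X$. So Lemma \ref{length} applies on $[t_1,t_2]$ with $F=f-f_\infty$, $a=a_2$ and $b=C|\bn|^{1/2}$. It shows that the length of the curve on these intervals tends to zero, which is impossible.
\end{proof}

Limit sets of bounded curves are connected. Hence, for $m=0$, bounded integral curves always converge when the points where $\nabla\bh$ loses rank are isolated. A whole curve of such points, as in \eqref{example}, is needed for Theorem \ref{plane}.

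\section{Linear programming}
We finally return to the question raised at the end of \cite{pedregal}. Let $f$, $\bg$ and $\bh$ be affine, with $\nabla\bh$ of rank $n$. Then $\Omega=\R^N$, and Theorem \ref{positive} excludes limit cycles, whether or not the program has a solution. Convexity gives a little more.

\begin{corollary}
If the linear program is infeasible, every integral curve of $\Psi$ converges to a minimizer of $G$ on $\{\bh=\bcero\}$. If it has an optimal solution, every integral curve converges to a feasible point. That point is optimal provided $G<0$ somewhere on $\{\bh=\bcero\}$.
\end{corollary}
\begin{proof}
By \eqref{chain}, $\bh$ decays exponentially. Let $\bx^*$ be a minimizer of $G$ on $\{\bh=\bcero\}$ in the first case, and an optimal solution in the second. We have
\begin{equation}\label{affine}
\bw\cdot(\bx-\bx^*)=\alpha_0\bigl(f(\bx)-f(\bx^*)\bigr)+\sum_{i=1}^m\alpha_i\bigl(G^+(\bx)-g_i(\bx^*)\bigr).
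\end{equation}
For large $t$ this is at least $-C|\bh|$. Indeed, in the first case $G(\bx)\ge G(\bx^*)-C|\bh|>0$, so that $\alpha_0=0$. In the second, the sum is non-negative, and duality gives $f(\bx)\ge f(\bx^*)-C|\bh|$ when $G(\bx)\le0$. Moreover $\bn\cdot(\bx-\bx^*)=|\bh|^2$ and $|\bH(\bx-\bx^*)|\le C|\bh|$. Hence $(|\bx-\bx^*|^2)'\le C|\bh|$. The curve is bounded, and so converges to some $\overline\bx$ with $\bh(\overline\bx)=\bcero$.

The right-hand side of \eqref{incl} is upper semicontinuous with compact convex values. It must contain $\bcero$ at $\overline\bx$, for otherwise a separating linear function would grow without bound along the curve. So $\bP\bw=\bcero$ for some admissible weights at $\overline\bx$. With these weights, \eqref{affine} vanishes at $\bx=\overline\bx$, also when $\bx^*$ is replaced by any other point of $\{\bh=\bcero\}$.

If $G(\overline\bx)>0$, this gives $G(\overline\bx)\le G(\bx^*)$, which proves the first two assertions. If there is a point of $\{\bh=\bcero\}$ with $G<0$, using it in place of $\bx^*$ shows that $\alpha_0>0$. Then \eqref{affine} gives $f(\overline\bx)\le f(\bx^*)$.
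\end{proof}

\end{document}
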